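\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\oR{\overline{\R}}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ov{\bar v}
\def\ow{\bar w}
\def\oz{\bar z}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Quadratic Growth and Strong Metric Subregularity of the
Subdifferential via a Rayleigh Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Chieu, Trang and Tuan.
The theorem characterizes quadratic growth, and computes its exact
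modulus, for a subdifferentially continuous, prox-regular, twice
epi-differentiable function perturbed by a term that is twice
differentiable in the extended sense. We show that each of its six
conditions says that one number, the lower limit of
$2(f(x)-f(\ox))/\|x-\ox\|^2$, is positive. A single proximal step shows
that this number, when finite, is an eigenvalue of the subgradient
graphical derivative. A differentiation in one real variable shows that
it is the least Rayleigh quotient. The only result taken from
variational analysis is the first-order sum rule for subdifferentials.
\end{abstract}

\section{Introduction}

Quadratic growth at a minimizer is a standard hypothesis in the
convergence and stability theory of optimization; see, e.g.,
\cite{DL18}. At a stationary point of a $C^2$ function it means that the
least eigenvalue of the Hessian is positive. For nonsmooth functions,
one compares it with strong metric subregularity of the subdifferential
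and with positive definiteness of generalized second derivatives.

The convex case was settled by Arag\'on Artacho and Geoffroy
\cite{AG08}. For lower semicontinuous functions, Drusvyatskiy,
Mordukhovich and Nghia \cite{DMN14} derived quadratic growth, with the
sharp constant, from strong metric subregularity and a suitable
quadratic lower bound. Their proof applies Ekeland's principle
repeatedly and improves the constant by induction. Drusvyatskiy and
Ioffe \cite{DI15} shortened this induction at local minimizers, and
proved the converse for subdifferentially continuous semi-algebraic
functions.

Chieu, Hien, Nghia and Tuan \cite{CHNT21} applied the result of
\cite{DMN14} to quadratic shifts of the function, and obtained
sufficient conditions for growth in terms of the subgradient graphical
derivative. They proved these conditions necessary for a
subdifferentially continuous, prox-regular, twice epi-differentiable
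function $\psi$ by means of the Poliquin--Rockafellar formula
\begin{equation}\label{PR}
D\partial\psi(\ox|\ov)=\partial\big(\tfrac12d^2\psi(\ox|\ov)\big);
\end{equation}
see \cite{PR96} and \cite[Theorem 13.40]{RW98}. This formula rests on
Moreau envelopes and Attouch's theorem. It remains the usual link
between the two derivatives, for instance in the recent work
\cite{OM26}.

Chieu, Trang and Tuan \cite[Theorem 4.1]{CTT} extended the
characterizations to sums $\varphi+\psi$ with $\varphi$ twice
differentiable in the extended sense. Such sums may fail to be
prox-regular. Their proof combines second-order sum rules with the
growth theorem of \cite{DMN14}, the sufficient conditions of
\cite{CHNT21}, formula \eqref{PR}, and the optimality conditions of
\cite[Theorem 13.24]{RW98}. We know of no later proof that avoids these
tools.

Here we prove the whole theorem, including the formula for the modulus,
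without the last four of them. They are replaced by two lemmas, each
proved in a few lines from the definitions. The first is a nonsmooth
form of Rayleigh's principle: the best growth constant, whatever its
sign, is an eigenvalue of the subgradient graphical derivative. The
second is an Euler identity, which is all that one needs from
\eqref{PR}.

Section 2 fixes the terminology. Section 3 proves the two facts about
the term $\varphi$ that we use. Section 4 contains the two lemmas and
the proof of the theorem, and Section 5 concludes.

\section{Preliminaries}

We write $\oR:=\R\cup\{\infty\}$, and $\B_\ve(x)$ is the closed
Euclidean ball of radius $\ve$ about $x$. In this section
$f:\R^n\to\oR$ is finite at $\ox$.

\begin{definition}[\cite{M18,RW98}]
The \emph{regular subdifferential} $\widehat\partial f(\ox)$ consists of
the vectors $v$ with
$f(x)\ge f(\ox)+\la v,x-\ox\ra+o(\|x-\ox\|)$.
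The \emph{limiting subdifferential} $\partial f(\ox)$ consists of the
limits of sequences $v_k\in\widehat\partial f(x_k)$ with $x_k\to\ox$ and
$f(x_k)\to f(\ox)$. Both sets are empty at points where $f=\infty$.
\end{definition}

Fermat's rule is immediate from this definition: if $h$ is smooth and
$f+h$ has a finite local minimum at $u$, then
$-\nabla h(u)\in\partial f(u)$. We also use the standard sum rule
(\cite[Exercise 10.10]{RW98}, \cite[Theorem 2.19]{M18}): if $\varphi$ is
Lipschitz around $x$ and $\psi$ is lower semicontinuous around $x$, then
\begin{equation}\label{sum}
\partial(\varphi+\psi)(x)\subset\partial\varphi(x)+\partial\psi(x).
\end{equation}

\begin{definition}[\cite{RW98}]
Let $\ov\in\partial f(\ox)$. \emph{Prox-regularity} of $f$ at $\ox$ for
$\ov$ means that, for some $r,\ve>0$,
\begin{equation}\label{prox}
f(x)\ge f(u)+\la v,x-u\ra-\frac r2\|x-u\|^2
\end{equation}
whenever $x,u\in\B_\ve(\ox)$, $|f(u)-f(\ox)|<\ve$ and
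$v\in\partial f(u)\cap\B_\ve(\ov)$. \emph{Subdifferential continuity} at
$\ox$ for $\ov$ means that $f(x_k)\to f(\ox)$ along every sequence
$(x_k,v_k)\to(\ox,\ov)$ with $v_k\in\partial f(x_k)$.
\end{definition}

\begin{definition}[\cite{RW98}]
For $v,w\in\R^n$ and $t>0$, put
\[
\Delta_t^2f(\ox|v)(w):=\frac{f(\ox+tw)-f(\ox)-t\la v,w\ra}{t^2/2},
\qquad
d^2f(\ox|v)(w):=\liminf_{t\downarrow0,\ w'\to w}\Delta_t^2f(\ox|v)(w').
\]
The function $d^2f(\ox|v)$ is the \emph{second subderivative}. One calls
$f$ \emph{twice epi-differentiable} at $\ox$ for $v$ if, given any $w$
and any $t_k\downarrow0$, some sequence $w_k\to w$ satisfies
$\Delta^2_{t_k}f(\ox|v)(w_k)\to d^2f(\ox|v)(w)$.
\end{definition}

\begin{definition}[\cite{DR14,RW98}]
Let $\ov\in\partial f(\ox)$. The \emph{subgradient graphical derivative}
$D\partial f(\ox|\ov)$ assigns to $w$ the set of all $z$ such that
\[
\ov+t_kz_k\in\partial f(\ox+t_kw_k)
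\quad\text{for some } t_k\downarrow0 \text{ and } (w_k,z_k)\to(w,z).
\]
The mapping $\partial f$ is \emph{strongly metrically subregular} at
$(\ox,\ov)$ if there is a modulus $\kappa>0$ such that
$\|x-\ox\|\le\kappa\|v-\ov\|$ for all $x$ near $\ox$ and all
$v\in\partial f(x)$.
\end{definition}

When $0\in\partial f(\ox)$, one has the well-known criterion
\cite[Theorem 4E.1]{DR14}
\begin{equation}\label{ker}
\partial f\text{ is strongly metrically subregular at }(\ox,0)
\iff 0\notin D\partial f(\ox|0)(w)\text{ for all }w\ne0.
\end{equation}
Indeed, the left side fails exactly when there are $x_k\to\ox$ and
$v_k\in\partial f(x_k)$ with $t_k:=\|x_k-\ox\|>0$ and $v_k/t_k\to0$. Any
cluster point $w$ of $(x_k-\ox)/t_k$ then violates the right side.
Conversely, if $0\in D\partial f(\ox|0)(w)$ with $w\ne0$, take
$x_k:=\ox+t_kw_k$ and $v_k:=t_kz_k$ from the definition.

\section{Functions twice differentiable in the extended sense}

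The material of this section is known, and the proofs are included to
keep the paper self-contained. None of it is needed when $\varphi=0$.

\begin{definition}[{\cite[Definition 13.1]{RW98}}]
A function $\varphi$ is \emph{twice differentiable at $\ox$ in the
extended sense}, with Hessian $A=\nabla^2\varphi(\ox)$, if it is
Lipschitz around $\ox$, differentiable at $\ox$, and
\[
\nabla\varphi(x)=\nabla\varphi(\ox)+A(x-\ox)+o(\|x-\ox\|)
\]
as $x\to\ox$ within a set of points of differentiability that has full
measure in a neighborhood of $\ox$.
\end{definition}

\begin{lemma}[{cf.\ \cite[Theorem 13.2]{RW98}}]\label{taylor}
For such a function, as $x\to\ox$,
\begin{gather}
\varphi(x)=\varphi(\ox)+\la\nabla\varphi(\ox),x-\ox\ra
+\tfrac12\la A(x-\ox),x-\ox\ra+o(\|x-\ox\|^2),\label{E1}\\
v=\nabla\varphi(\ox)+A(x-\ox)+o(\|x-\ox\|)
\quad\text{uniformly in }v\in\partial\varphi(x).\label{E2}
\end{gather}
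\end{lemma}

\begin{proof}
We may assume $\ox=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Given
$\ve>0$, choose an open ball $V$ about $0$ on which $\varphi$ is
Lipschitz and $\|\nabla\varphi(u)-Au\|\le\ve\|u\|$ almost everywhere.
Fix $x\in V$. By Fubini's theorem, for almost every $y\in V$ this bound
holds at almost every point of the segment $[x,y]$. Integration along
the segment gives
\[
\big|\varphi(y)-\varphi(x)-\tfrac12\la A(x+y),y-x\ra\big|
\le\ve\max\{\|x\|,\|y\|\}\,\|y-x\|,
\]
and by continuity this holds for all $y\in V$. Taking $x=0$ proves
\eqref{E1}. Letting $y\to x$ shows that $\|v-Ax\|\le\ve\|x\|$ for all
$v\in\widehat\partial\varphi(x)$. This bound passes to limiting
subgradients, which proves \eqref{E2}.
\end{proof}

The next statement is the part of the sum rules
\cite[Theorem 3.1]{CTT} that we need, and the argument is the one given
there.

\begin{proposition}
Let $f=\varphi+\psi$, with $\varphi$ as above and $\psi$ lower
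semicontinuous around $\ox$. Suppose that $0\in\partial f(\ox)$ and
$\ov:=-\nabla\varphi(\ox)\in\partial\psi(\ox)$. Then, for all $w$,
\begin{align}
d^2f(\ox|0)(w)&=\la Aw,w\ra+d^2\psi(\ox|\ov)(w),\label{S1}\\
D\partial f(\ox|0)(w)&\subset Aw+D\partial\psi(\ox|\ov)(w).\label{S2}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{E1}, $\Delta_t^2\varphi(\ox|-\ov)(w')\to\la Aw,w\ra$ as
$t\downarrow0$ and $w'\to w$. This gives \eqref{S1}. Next let
$t_kz_k\in\partial f(\ox+t_kw_k)$ with $t_k\downarrow0$ and
$(w_k,z_k)\to(w,z)$. By \eqref{sum} and \eqref{E2}, for large $k$ the
set $\partial\psi(\ox+t_kw_k)$ contains a vector
$\ov+t_k(z_k-Aw_k)+o(t_k)$. Hence $z-Aw\in D\partial\psi(\ox|\ov)(w)$.
\end{proof}

\section{Quadratic growth and strong metric subregularity}

Let $f:\R^n\to\oR$ be finite at $\ox$. It has \emph{quadratic growth} at
$\ox$ with modulus $\kappa>0$ if
$f(x)\ge f(\ox)+\frac\kappa2\|x-\ox\|^2$ for all $x$ near $\ox$. The
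supremum of these moduli is denoted by ${\rm QG}(f;\ox)$. Put
\[
\mu:=\liminf_{x\to\ox,\ x\ne\ox}\frac{2\big(f(x)-f(\ox)\big)}{\|x-\ox\|^2}
\in[-\infty,\infty].
\]
Three facts follow at once from the definitions. First, quadratic growth
holds if and only if $\mu>0$, and then ${\rm QG}(f;\ox)=\mu$. Second,
$0\in\partial f(\ox)$ whenever $\mu>-\infty$. Third,
\begin{equation}\label{low}
d^2f(\ox|0)(w)\ge\mu\|w\|^2\quad\text{for all }w\ne0.
\end{equation}

Our first lemma says that $\mu$ is an eigenvalue of
$D\partial f(\ox|0)$.

\begin{lemma}\label{eigen}
If $f$ is lower semicontinuous around $\ox$ and $\mu$ is finite, then
$\mu w\in D\partial f(\ox|0)(w)$ for some unit vector $w$.
\end{lemma}

\begin{proof}
Assume $\ox=0$ and $f(0)=0$. The function $p:=f-\frac\mu2\|\cdot\|^2$
satisfies $p(0)=0$ and $\liminf_{x\to0}p(x)/\|x\|^2=0$. Choose $x_k\to0$
such that $t_k:=\|x_k\|>0$, $p(x_k)/t_k^2\to0$, and $x_k/t_k$ converges
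to a unit vector $w$. For large $k$, lower semicontinuity provides a
minimizer $u_k$ of
\[
p(u)+\tfrac12\|u-x_k\|^2\quad\text{over }u\in\B_{t_k}(x_k).
\]
Since $\|u_k\|\le2t_k$, we have $\liminf_k p(u_k)/t_k^2\ge0$. Comparison
with $u=x_k$ therefore gives
\[
\tfrac12\|u_k-x_k\|^2\le p(x_k)-p(u_k)\le o(t_k^2).
\]
Thus $u_k-x_k=o(t_k)$. In particular, $u_k$ is interior to the ball for
large $k$, and Fermat's rule yields
\[
v_k:=\mu u_k+(x_k-u_k)\in\partial f(u_k).
\]
As $(u_k,v_k)/t_k\to(w,\mu w)$, the lemma follows.
\end{proof}

The second lemma is an Euler identity.

\begin{lemma}\label{euler}
Let $\psi$ be subdifferentially continuous, prox-regular and twice
epi-differentiable at $\ox$ for $\ov\in\partial\psi(\ox)$. Then
\[
\la z,w\ra=d^2\psi(\ox|\ov)(w)
\quad\text{whenever } z\in D\partial\psi(\ox|\ov)(w).
\]
\end{lemma}

\begin{proof}
Write $\Delta_t:=\Delta_t^2\psi(\ox|\ov)$ and
$\alpha:=d^2\psi(\ox|\ov)(w)$. Take $t_k\downarrow0$ and
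$(w_k,z_k)\to(w,z)$ with $\ov+t_kz_k\in\partial\psi(\ox+t_kw_k)$. By
subdifferential continuity, \eqref{prox} applies to these subgradients
for large $k$. So for any bounded sequence $(y_k)$ we have, eventually,
\begin{equation}\label{scaled}
\Delta_{t_k}(y_k)\ge\Delta_{t_k}(w_k)+2\la z_k,y_k-w_k\ra-r\|y_k-w_k\|^2.
\end{equation}
Here $\liminf_k\Delta_{t_k}(w_k)\ge\alpha$, so the choice $y_k=0$ shows
that $\alpha<\infty$. Also $\alpha\ge-r\|w\|^2$, by \eqref{prox} with
$(u,v)=(\ox,\ov)$.

Fix $s>0$. Twice epi-differentiability gives $w_k'\to w$ with
$\Delta_{st_k}(w_k')\to\alpha$. For $y_k:=sw_k'$ we have
$\Delta_{t_k}(y_k)=s^2\Delta_{st_k}(w_k')$, so \eqref{scaled} yields in
the limit
\[
s^2\alpha\ge\alpha+2(s-1)\la z,w\ra-r(s-1)^2\|w\|^2.
\]
This holds for all $s>0$, with equality at $s=1$. Hence the two sides
have the same derivative at $s=1$, that is, $2\alpha=2\la z,w\ra$.
\end{proof}

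We can now prove the theorem of Chieu, Trang and Tuan.

\begin{theorem}[{\cite[Theorem 4.1]{CTT}}]\label{main}
Let $\varphi,\psi:\R^n\to\oR$ and $f:=\varphi+\psi$. Suppose that
$\varphi$ is twice differentiable at $\ox$ in the extended sense and
that $\ov:=-\nabla\varphi(\ox)\in\partial\psi(\ox)$. Suppose that $\psi$
is lower semicontinuous around $\ox$, and is subdifferentially
continuous, prox-regular and twice epi-differentiable at $\ox$ for
$\ov$. Put
\[
A:=\nabla^2\varphi(\ox),\qquad G:=D\partial\psi(\ox|\ov),\qquad
q(w):=\la Aw,w\ra+d^2\psi(\ox|\ov)(w).
\]
The six conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] $f$ has quadratic growth at $\ox$.
\item[\rm(ii)] $\partial f$ is strongly metrically subregular at
$(\ox,0)$, and $q(w)\ge0$ for all $w$.
\item[\rm(iii)] $\partial f$ is strongly metrically subregular at
$(\ox,0)$, and $f$ has a local minimum at $\ox$.
\item[\rm(iv)] $\la Aw+z,w\ra>0$ whenever $w\ne0$ and $z\in G(w)$.
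\item[\rm(v)] For some $c>0$, $\la Aw+z,w\ra\ge c\|w\|^2$ whenever
$z\in G(w)$.
\item[\rm(vi)] $q(w)>0$ for all $w\ne0$.
\end{itemize}
When they hold, and with $0/0$ read as $\infty$,
\begin{equation}\label{mod}
{\rm QG}(f;\ox)=\inf\Big\{\frac{\la Aw+z,w\ra}{\|w\|^2}\ \Big|\
w\in\R^n,\ z\in G(w)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Adding \eqref{E1} to the inequality \eqref{prox} for $\psi$ at
$(u,v)=(\ox,\ov)$ shows that $\mu>-\infty$. Hence $0\in\partial f(\ox)$,
and $q=d^2f(\ox|0)$ by \eqref{S1}. Lemma \ref{euler} and \eqref{low}
give
\begin{equation}\label{all}
\la Aw+z,w\ra=q(w)\ge\mu\|w\|^2
\quad\text{whenever }w\ne0\text{ and }z\in G(w).
\end{equation}
If $\mu<\infty$, Lemma \ref{eigen} provides a unit vector $\ow$ with
$\mu\ow\in D\partial f(\ox|0)(\ow)$. By \eqref{S2} and \eqref{all},
\begin{equation}\label{one}
\oz:=\mu\ow-A\ow\in G(\ow)
\qquad\text{and}\qquad
q(\ow)=\la A\ow+\oz,\ow\ra=\mu.
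\end{equation}
We show that all six conditions hold if $\mu>0$, and that all six fail
otherwise.

\emph{Case 1: $0<\mu\le\infty$.} Then (i) holds, so $\ox$ is a local
minimizer and $q\ge0$. Conditions (iv) and (v) follow from \eqref{all},
and (vi) follows from \eqref{low}. If $0\in D\partial f(\ox|0)(w)$ for
some $w\ne0$, then $-Aw\in G(w)$ by \eqref{S2}, which contradicts
\eqref{all}. So (ii) and (iii) hold by \eqref{ker}. The infimum in
\eqref{mod} is at least $\mu$ by \eqref{all}, and it is at most $\mu$ by
\eqref{one} when $\mu<\infty$. As ${\rm QG}(f;\ox)=\mu$, this proves
\eqref{mod}.

\emph{Case 2: $-\infty<\mu\le0$.} Then (i) fails, and (iv), (v), (vi)
fail by \eqref{one}. If $\mu=0$, then $0\in D\partial f(\ox|0)(\ow)$, so
$\partial f$ is not strongly metrically subregular at $(\ox,0)$, by
\eqref{ker}. If $\mu<0$, then $q(\ow)<0$ and $\ox$ is not a local
minimizer. In both situations (ii) and (iii) fail.
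\end{proof}

\begin{remark}[Origin of the ideas]
Moving from an almost minimizing point to a nearby point with a small
subgradient is the method of \cite{AG08,DI15,DMN14}. Quadratic shifts
appear in \cite{CHNT21,DI15,DMN14}, and a quadratic penalty is a
familiar substitute for Ekeland's principle; cf.\ \cite{BP87}. For
semi-algebraic $f$, Drusvyatskiy and Ioffe \cite[Theorem 3.1]{DI15}
obtained subgradients parallel to $x-\ox$ by minimizing over spheres.
What Lemma \ref{eigen} adds is the shift by exactly $\mu$. This makes
the error $o(t_k)$ after one step, so there is no constant to improve by
induction.

The identity in Lemma \ref{euler} is known. In \cite{CHNT21} it is
deduced from \eqref{PR} by varying $w$ along a ray. We apply that same
variation directly to the difference quotients, and this is what removes
the need for \eqref{PR}.
\end{remark}

\begin{remark}
Lemma \ref{eigen} also yields the two general growth results quoted in
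\cite{CTT}. Let $f$ be lower semicontinuous around $\ox$, with
$\mu>-\infty$. If $\la z,w\ra>0$ for all $w\ne0$ and
$z\in D\partial f(\ox|0)(w)$, the lemma forces $\mu>0$. This is the
sufficient condition of \cite{CHNT21}. If $\partial f$ is strongly
metrically subregular at $(\ox,0)$ with modulus $\kappa$, then
$\|w\|\le\kappa\|z\|$ for all $z\in D\partial f(\ox|0)(w)$, and the
lemma forces $|\mu|\ge1/\kappa$. Thus $\mu>-1/\kappa$ implies
$\mu\ge1/\kappa$, which is the growth assertion of
\cite[Corollary 3.3]{DMN14} in $\R^n$.
\end{remark}

Lower semicontinuity of $\psi$ around $\ox$ is tacit in the statement of
\cite[Theorem 4.1]{CTT}; it is a hypothesis of the sum rules with which
the proof there begins. We have written it out because it cannot be
omitted.

\begin{example}
On $\R$, let $\varphi=0$ and $\ox=0$. Put $\psi(x):=x^2$ for irrational
$x$, and $\psi(x):=x^2/m$ for rational $x$ with reduced denominator
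$m\ge1$. At each $x\ne0$ we have $\liminf_{y\to x}\psi(y)=0<\psi(x)$, so
the graph of $\partial\psi$ is $\{(0,0)\}$. Hence \eqref{prox},
subdifferential continuity and (iii) hold trivially. Rationals with
large denominators show that $\psi$ is twice epi-differentiable at $0$
for $0$, with $d^2\psi(0|0)=0$, and that (i) fails.
\end{example}

\section{Conclusion}

The theorem of Chieu, Trang and Tuan has the same explanation as its
counterpart for symmetric matrices. The best growth constant is a lower
bound for all Rayleigh quotients of the subgradient graphical derivative
and, when finite, is one of its eigenvalues. The eigenvalue property
needs only lower semicontinuity. The second-order assumptions on $\psi$
serve only to ensure $\mu>-\infty$ and the identity of
Lemma \ref{euler}, so the proof applies unchanged to any other class of
lower semicontinuous functions with these two properties.

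\end{document}
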